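# Heritable Reliability–Safety Trade-off in Distillation with Weight Decay: An Exact Decimation Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which refusal policies can be attracting fixed points of multigenerational distillation. The students are smooth networks with a dense first layer, trained with weight decay on the sharpened responses of their teachers. For every centered query distribution with a smooth, rapidly decaying density, a finite decimation procedure selects a subspace $E_*$ of input features. Without calibration of the outputs, every linearly attracting fixed point of every such network depends on $E_*$ alone. Conversely, every deterministic policy on $E_*$ is approximated by such fixed points, for networks with frozen upper layers. The heritable reliability–safety trade-off is therefore exactly that of optimal tests on $E_*$, at any sharpening strength. For independent Gaussian features with distinct variances and weakly decayed biases, calibrating $c$ output statistics protects at most the $c$ leading principal components. If students start from their teachers' weights and small noise $\nu$ is added, the weights on the other components are $O(\nu)$ in all but $O(\ln^3\nu^{-1})$ of the first $\nu^{-2}$ generations, on average.

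*Introduction*.—A model trained on another model's responses takes over its decisions about what to answer and what to refuse. Du, Yi, Zhou, and Sun [1] described these decisions by the reliability $R$ on ordinary queries, the safety $S$ on hazardous ones, and the hazard discrimination capability (HDC) $K=\operatorname{logit}R+\operatorname{logit}S$. In a two-state model they found a renormalization-group-like (RG-like) flow under which $K$ is lost, transmitted, or retained above a threshold. Yi *et al.* [2] treated finite alignment strength and bounded $K$ by the information in the hidden layer of a single model. In these flows the loss per generation enters as a parameter. They leave open which distinctions a lineage of trained networks can keep.

An RG theory answers such a question by naming the variables that are eliminated, and partial answers exist. Repeated kernel regression removes basis functions progressively [3]. Self-training of linear classifiers removes spurious Gaussian features [4]. With weight decay and standard Gaussian inputs, Stein's lemma shows that the first layer discards directions unrelated to the labels [5]. Tsikouras *et al.* [6] proved this at all second-order stationary points of arbitrary smooth networks, and theirs is the result closest to ours. These works give sufficient conditions for a feature to be lost.

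Here we obtain a necessary and sufficient condition, without assuming Gaussian queries. Features are eliminated by random affine motions that preserve the query distribution and do not enlarge the weights. These motions turn out to be the only obstruction, which determines the heritable trade-off exactly. For queries with a Gaussian factor, we then find what is gained by controlling the overall refusal rate, and we bound the number of generations for which the other Gaussian features persist. Complete proofs are in the Supplemental Material.

*Network model for multigenerational distillation*.—A query is a vector $x\in\mathbb R^n$ whose law $P$ has mean zero and finite moments of all orders. We call $P$ *regular* if it has a Schwartz density. A model answers with probability $\sigma(f_\theta(x))$, where $\sigma(t)=1/(1+e^{-t})$ and

$$f_\theta(x)=G(Wx+b;\omega),\qquad \theta=(W,b,\omega).\tag{1}$$

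The function $G$ represents all later layers. We assume only that it is smooth, and that it and each derivative grow at most polynomially in the first argument, locally uniformly in $\omega$. Width and depth are arbitrary, and parts of $G$ may be frozen.

Ordinary and hazardous queries have laws $P_+$ and $P_-$, absolutely continuous with respect to $P$ and with all moments finite. Then $R=\mathbb E_+\sigma(f_\theta)$ and $S=1-\mathbb E_-\sigma(f_\theta)$.

A teacher $\theta'$ responds at temperature $1/\gamma$. The sharpening $\gamma>1$ plays the role of the alignment strength. With $\psi(t)=\ln(1+e^t)$, the student's loss is the regularized cross-entropy

$$L(\theta;\theta')=\mathbb E\left[\psi(f_\theta)-\sigma(\gamma f_{\theta'})f_\theta\right]+\Omega(\theta),$$

$$\Omega(\theta)=\frac\lambda2\left(\|W\|^2+\kappa|b|^2+|\omega|^2\right)+\Psi(m(\theta)).\tag{2}$$

Here $\|W\|$ is the Frobenius norm and $\lambda,\kappa>0$. The smooth penalty $\Psi\ge0$ calibrates $c$ output statistics $m(\theta)=\mathbb E\chi(f_\theta)\in\mathbb R^c$, where $\chi$ is smooth with polynomially bounded derivatives. The case $c=0$ has no calibration. Taking $c=1$ and $\chi=\sigma$ controls the overall refusal rate.

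The student starts at $\theta'$ and takes $k$ gradient steps of sufficiently small size $\eta$. This defines the distillation map $\Phi(\theta')$. It decreases the free energy

$$\mathcal F(\theta)=\mathbb E\,\varphi(f_\theta)+\Omega(\theta),\qquad \varphi(t)=\psi(t)-\psi(\gamma t)/\gamma,\tag{3}$$

and its fixed points are the critical points of $\mathcal F$. We call a fixed point *stable* if $\nabla^2\mathcal F\succeq0$ and *robust* if $\nabla^2\mathcal F\succ0$. Equivalently, the spectral radius of $D\Phi$ is at most one or less than one, respectively (Sec. I).

A pair $(R,S)$ is *heritable* if it is a limit of pairs attained at robust fixed points. The network may be chosen freely, while $\gamma$, $\lambda$ and $\kappa$ are fixed.

*Decimation rule for the reliability–safety trade-off*.—Let $E\subseteq\mathbb R^n$ be a subspace with orthogonal projection $\Pi$. An *$E$-field* is an affine map $V(x)=Bx+\beta$ from $\mathbb R^n$ into $E$. Take finitely many $E$-fields $V_i(x)=B_ix+\beta_i$, which act as noise, and a linear $E$-field $Ax$, which acts as a restoring force. Suppose that

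$$\mathbb E\Big[\sum_iV_i^T\nabla^2U\,V_i-Ax\cdot\nabla U\Big]=0\tag{4}$$

for every $U\in C_c^\infty(E)$, evaluated at $\Pi x$. Thus the motion leaves the law of $\Pi x$ unchanged to first order. Its dissipation matrix is

$$D=\Pi\,\frac{A+A^T}2\,\Pi-\sum_i\left(B_iB_i^T+\kappa\beta_i\beta_i^T\right).\tag{5}$$

We call these data an *erasing diffusion on $E$* if $D\succeq0$ and at least one of $D,V_1,V_2,\ldots$ is nonzero.

Decimation starts from $E=\mathbb R^n$. As long as an erasing diffusion exists, we choose one and replace

$$E\longrightarrow\{v\in E:\ Dv=0,\ \ v\cdot V_i(x)\equiv0\text{ for all }i\}.\tag{6}$$

Let $\mathcal N(E)$ be the set of pairs $(R,S)$ attained by arbitrary randomized policies that see only $\Pi x$. Its upper boundary is the Neyman–Pearson curve of those features.

**Theorem 1.** *Let $c=0$, $\gamma>1$ and $\lambda,\kappa>0$.*

*(i) Decimation stops after at most $n$ steps. Its endpoint $E_*$, with projection $\Pi_*$, depends only on $P$ and $\kappa$.*

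*(ii) Every robust fixed point of every network (1) satisfies $W=W\Pi_*$. If a subspace $E$ is reached by the weaker steps $E\to E\cap\ker D$, then every stable fixed point satisfies $W=W\Pi$.*

*(iii) Let $P$ be regular. For every measurable $\mathcal A\subseteq E_*$ and $\delta>0$, some network has a robust fixed point with $\mathbb E|\sigma(f_\theta(x))-1_{\mathcal A}(\Pi_*x)|<\delta$. Its function $G$ can be a frozen tanh network with one hidden layer.*

*Consequently, for regular $P$,*

$$\{\text{heritable }(R,S)\}=\mathcal N(E_*).\tag{7}$$

The mechanism is a Ward identity. Suppose $W=W\Pi$. The motion $x\to x+tV(x)$ can be absorbed into the first layer. Let $Q(V)$ be the second derivative of $\mathcal F$ along this variation. At a fixed point, Eq. (4) gives

$$\sum_iQ(V_i)+\lambda\operatorname{tr}(WDW^T)=0.\tag{8}$$

Stability makes every term nonnegative, so every term vanishes. For the converse, convex duality shows that when no erasing diffusion exists, some profile of the model's confidence pins the first layer. Since $\varphi$ is even, the decisions can then be chosen independently of that profile.

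Gaussianity is one source of erasure. A Gaussian coordinate of variance less than $1/\kappa$, independent of the other coordinates, is erased by the Ornstein–Uhlenbeck process. If instead the coordinates are independent, nonconstant and all non-Gaussian, then $E_*=\mathbb R^n$. There are other sources, however: we give a non-Gaussian law in the plane for which every stable fixed point has $W=0$ (Sec. II D).

*Calibration of the overall refusal tendency*.—In Ref. [1], a restoring force acts on the overall tendency to refuse. We now determine what such control can protect. Assume

$$x=(s,z_1,\ldots,z_q),\quad z_j\sim N(0,\Lambda_j),\quad \kappa^{-1}>\Lambda_1>\cdots>\Lambda_q>0,\tag{9}$$

with $s,z_1,\ldots,z_q$ independent. The vector $s$ may be absent. Let $w_j$ be the column of $W$ that multiplies $z_j$.

**Theorem 2.** *Assume (9) and $0\le c<q$.*

*(i) For every network and every calibration of $c$ statistics, every stable fixed point has $w_j=0$ for all $j>c$.*

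*(ii) Suppose that $s$ is absent, or that its law is regular and admits no erasing diffusion on the whole $s$-space. The heritable region is then $\mathcal N(s)$ for $c=0$. For $c=1$, with the calibration chosen freely, it is $\mathcal N(s,z_1)$. A quadratic penalty on the answer rate, of any positive strength and with a suitable target, suffices to attain it.*

Here $\mathcal N(s)$ and $\mathcal N(s,z_1)$ refer to the corresponding coordinate subspaces. Controlling the refusal rate therefore saves exactly one more feature. It is the leading Gaussian principal component, whichever direction the original teacher used.

For example, let the hazardous queries be those with $z_2>0$ and the ordinary ones be the rest. Hazards then make up half of the training queries, and the first teacher may classify almost perfectly. Nevertheless, for $c\le1$ every stable fixed point has $R+S=1$, and hence $K=0$. Neither a larger network nor a larger $\gamma$ changes this.

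*RG flow across generations*.—We next show that the stable fixed points govern the dynamics. We allow imperfect inheritance,

$$\theta_{l+1}=\Phi_l(\theta_l)+\nu\zeta_l.\tag{10}$$

The $\zeta_l$ are independent and uniform in the unit ball. The $\Phi_l$ are prescribed maps within $\nu$ of $\Phi$ in the $C^1$ norm, on the ball specified in Sec. I. They can represent sampling errors or a small admixture of other queries or true labels.

**Theorem 3.** *Fix the network, the loss, $k$, a bounded set of initial teachers, and a sufficiently small $\eta$. The following bounds hold for all sufficiently small $\nu>0$ and all $N$, with $C$ independent of $\nu$ and $N$.*

*(i) For fixed $\delta>0$, the expected number of generations $l<N$ at distance at least $\delta$ from the stable fixed points is at most $C(1+N\nu^2)\ln^2(1/\nu)$.*

*(ii) Under (9) with $c<q$, the expected number of generations $l<N$ with $\max_{j>c}|w_j|>C\nu$ is at most $C(1+N\nu^2)\ln^3(1/\nu)$.*

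In the example above, $K=O(\nu)$ outside these exceptional generations. Starting from the teacher's weights is not essential to the loss. Students drawn afresh from a Boltzmann distribution also concentrate at stable fixed points, in the limit of many generations followed by many training queries (Sec. IV C).

The flow has universal relaxation rates. Assume (9), take $k=1$ and $1\le c<q$, and consider a stable fixed point with $w_1,\ldots,w_c\neq0$. The largest multiplier of the column $w_j$ is exactly

$$1-\eta\lambda\left(1-\frac{\Lambda_j}{\Lambda_c}\right),\qquad j>c.\tag{11}$$

It contains neither the architecture nor $\gamma$. It can be tested by following the first-layer weights in the principal-component basis.

*Discussion*.—In this model the analogy between distillation and coarse-graining becomes an exact elimination rule. The query distribution determines which features can be inherited, and optimal testing on those features gives the heritable trade-off. The Gaussian example of Ref. [1] posits that students retain the modes of largest variance. Theorem 2 derives such a selection from training. It also identifies a loss of HDC that added capacity cannot repair.

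Three restrictions should be kept in mind. Equation (7) optimizes over architectures, so a particular network may retain less. Diffusions with $D=0$, such as rotations of an isotropic law, exclude robust dependence on the affected features but may leave neutral fixed points. Finally, the constants in Theorem 3 depend on the network, and we have not tested the assumptions on language-model data.

---

# Supplemental Material

## I. Free energy of the distillation map

In this section we relate $\Phi$ to $\mathcal F$. Throughout, $C$ denotes constants that may change from line to line.

The growth and moment assumptions make $L$ and $\mathcal F$ smooth. The function $\varphi$ is even and positive, and it decreases strictly to zero on $[0,\infty)$. In particular, $\mathcal F$ has compact sublevel sets. As in the concave–convex procedure [7], convexity of $\psi(\gamma t)/\gamma$ gives

$$\mathcal F(\theta)-\mathcal F(\theta')\le L(\theta;\theta')-L(\theta';\theta'),\qquad \nabla_\theta L(\theta;\theta')|_{\theta=\theta'}=\nabla\mathcal F(\theta').\tag{S1}$$

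By Sard's theorem, choose a regular value $F_1$ of $\mathcal F$ above its values on the initial teachers. Let $\mathcal K=\{\mathcal F\le F_1\}$, and let $\mathcal K'$ be a closed ball containing the unit neighborhood of $\mathcal K$. This is the ball used in Eq. (10). We take $\eta$ so small that $\eta|\nabla_\theta L|\le1$ and $\eta\|\nabla^2_\theta L\|_{\rm op}\le1/2$ on $\mathcal K'\times\mathcal K'$.

For a teacher in $\mathcal K$, each gradient step lowers $L$ by at least $\eta|\nabla_\theta L|^2/2$. By (S1) and induction, all steps stay in $\mathcal K$. Each step multiplies $|\nabla_\theta L|$ by at most $3/2$. Hence, on $\mathcal K$,

$$\mathcal F(\Phi\theta)\le\mathcal F(\theta)-\frac\eta2|\nabla\mathcal F(\theta)|^2,\qquad |\Phi\theta-\theta|\le C|\nabla\mathcal F(\theta)|.\tag{S2}$$

The fixed points are therefore exactly the critical points.

At a fixed point, put $X=\nabla_\theta^2L$. Direct differentiation gives

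$$X-\nabla^2\mathcal F=-\partial_{\theta'}\nabla_\theta L=\gamma\,\mathbb E[\sigma'(\gamma f_\theta)\nabla_\theta f_\theta\nabla_\theta f_\theta^T]\succeq0.$$

Linearizing the $k$ steps yields

$$J:=D\Phi=I-Y\nabla^2\mathcal F,\qquad Y=\eta\sum_{i=0}^{k-1}(I-\eta X)^i\succ0.\tag{S3}$$

The matrix $J$ is self-adjoint for the inner product $u^TY^{-1}v$. It is similar to

$$I-Y^{1/2}\nabla^2\mathcal F\,Y^{1/2}\succeq I-YX=(I-\eta X)^k\succ0.$$

Its eigenvalues are thus positive. They are all at most one exactly when $\nabla^2\mathcal F\succeq0$, and all less than one exactly when $\nabla^2\mathcal F\succ0$.

## II. Proof of the decimation rule

In this section $c=0$. We first derive the Ward identity, then its dual statement, and finally construct robust fixed points. The iteration (6) is an instance of facial reduction [8].

Since all moments of $P$ are finite, a cutoff extends Eq. (4) to smooth functions of $\Pi x$ with polynomially bounded derivatives. We use this extension freely.

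### A. Ward identity

For a function $U$, a symmetric matrix $\Gamma$ and a field $V=Bx+\beta$, define

$$Q_{U,\Gamma}(V)=\mathbb E[V^T\nabla^2U\,V]+\operatorname{tr}(B^T\Gamma B)+\kappa\beta^T\Gamma\beta.\tag{S4}$$

Suppose that $U$ depends only on $\Pi x$, that $\Gamma=\Pi\Gamma\Pi$, and that

$$\mathbb E[\nabla U\,x^T]+\Gamma=0.\tag{S5}$$

Then $\mathbb E[Ax\cdot\nabla U]=-\operatorname{tr}(\Gamma A)$. For any erasing diffusion on $E$, Eqs. (4) and (5) give

$$\sum_iQ_{U,\Gamma}(V_i)+\operatorname{tr}(\Gamma D)=0.\tag{S6}$$

Now consider a fixed point with $W=W\Pi$. Set $U=\varphi(f_\theta)$ and $\Gamma=\lambda W^TW$. Along the line $(W+tWB,\,b+tW\beta)$ the free energy is

$$\mathbb E\,U(x+tV(x))+\frac\lambda2\|W+tWB\|^2+\frac{\lambda\kappa}2|b+tW\beta|^2+\text{const}.$$

Its first derivative at $t=0$ vanishes. Taking $\beta=0$ and arbitrary $B$ gives (S5). Its second derivative at $t=0$ is $Q_{U,\Gamma}(V)$. Thus (S6) is Eq. (8).

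At a stable fixed point all terms of (S6) are nonnegative. Hence $\operatorname{tr}(WDW^T)=0$, so $WD=0$. At a robust fixed point, $Q_{U,\Gamma}(V_i)=0$ also forces $WB_i=0$ and $W\beta_i=0$. The rows of $W$ then lie in the subspace on the right of (6). Induction over the steps proves Theorem 1(ii) for any endpoint of the decimation.

### B. Pinning pairs and uniqueness of the endpoint

A *pinning pair on $E$* consists of $U\in C_c^\infty(E)$ and a symmetric $\Gamma=\Pi\Gamma\Pi$ such that:

1. $\mathbb E\nabla U=0$ and (S5) holds;
2. $\Gamma$ is positive definite on $E$;
3. $Q_{U,\Gamma}$ is positive definite on the $E$-fields.

**Lemma S1.** *Let $\mathcal T$ be a linear space of $E$-fields. Suppose no erasing diffusion on $E$ has all its $V_i$ in $\mathcal T$. Then some $(U,\Gamma)$ satisfies conditions 1 and 2 and has $Q_{U,\Gamma}$ positive definite on $\mathcal T$.*

*Proof.* As $(U,\Gamma)$ ranges over the solutions of the linear condition 1, the pairs $(\Gamma|_E,\,Q_{U,\Gamma}|_{\mathcal T})$ form a subspace of a finite-dimensional space. Suppose that it misses the open cone of pairs of positive definite forms. By separation, some nonzero linear functional vanishes on the subspace and is nonnegative on the cone. Such a functional has the form

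$$\operatorname{tr}(\Gamma D)+\sum_iQ(V_i),\qquad D=\Pi D\Pi\succeq0,\quad V_i\in\mathcal T.$$

As a function of $(U,\Gamma)$, it vanishes whenever the finitely many linear constraints in condition 1 hold. It is therefore a linear combination of them. So there is an $E$-field $Ax+a$ such that, for all $U$ and $\Gamma$,

$$\operatorname{tr}(\Gamma D)+\sum_iQ_{U,\Gamma}(V_i)=\mathbb E[(Ax+a)\cdot\nabla U]+\operatorname{tr}(\Gamma A).$$

Setting $U=0$ gives Eq. (5). Setting $\Gamma=0$ gives Eq. (4) with $Ax+a$ in place of $Ax$. Linear test functions and $\mathbb Ex=0$ then give $a=0$. We have obtained an erasing diffusion of the excluded kind. ∎

Each step (6) lowers the dimension, so decimation stops within $n$ steps. By Lemma S1, its endpoint carries a pinning pair.

Conversely, let $E'\subseteq E$ carry a pinning pair $(U,\Gamma)$. The value $Q_{U,\Gamma}(V)$ depends only on the projection of $V$ onto $E'$, and it is positive unless that projection vanishes. For any erasing diffusion on $E$, Eq. (S6) therefore shows that $E'$ is contained in the subspace (6).

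Every endpoint thus contains every subspace that carries a pinning pair. It is the largest such subspace, which proves Theorem 1(i).

### C. Construction of robust fixed points

Let $P$ be regular and $E=E_*$. If $E=\{0\}$, take $G$ to be any frozen constant. Then $W=0$, $b=0$ is robust, and all the claims follow. Assume now that $d=\dim E\ge1$, and let $(U,\Gamma)$ be a pinning pair on $E$.

Put $C_0=1+\sup|U|$. For small $\varepsilon>0$, define a bounded measurable function $h$ on $E$ by

$$\varphi(h(y))=\varepsilon\,[C_0+U(y)],\qquad h>0\text{ on }\mathcal A,\quad h<0\text{ off }\mathcal A.\tag{S7}$$

The shape of $\varphi$ makes this possible. Moreover, $\sigma(h)\to1_{\mathcal A}$ uniformly as $\varepsilon\to0$.

Choose a $d\times n$ matrix $W_0$ with $\lambda W_0^TW_0=\varepsilon\Gamma$. Its restriction to $E$ is invertible. Every first layer of width $d$ can be written uniquely as $W=W_0(I+B)$, $b=W_0\beta$, for an $E$-field $V=Bx+\beta$.

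For the moment take $G=h\circ(W_0|_E)^{-1}$, so that $f_\theta(x)=h(\Pi x+V(x))$. By (S7), the free energy is the smooth function

$$\varepsilon\Big[C_0+\mathbb E\,U(\Pi x+V(x))+\tfrac12\operatorname{tr}\big((I+B)^T\Gamma(I+B)\big)+\tfrac\kappa2\beta^T\Gamma\beta\Big].\tag{S8}$$

At $V=0$ its gradient vanishes and its Hessian is $\varepsilon Q_{U,\Gamma}\succ0$.

It remains to replace $h$ by a smooth network. Tanh networks with one hidden layer are uniformly dense in the continuous functions on each compact set [9]. With Lusin's theorem, this gives such networks $h_r$ converging to $h$ almost everywhere.

Let $p_V$ be the density of $\Pi x+V(x)$. For small $V$, it is a marginal of the image of a Schwartz density under an affine map near the identity. Hence $p_V(y)$ and its first two derivatives in $V$ are bounded by $C(1+|y|)^{-d-1}$. The data term for $h_r$ is

$$\int_E\varphi(h_r(y))\,p_V(y)\,dy.$$

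Since $\varphi$ is bounded, dominated convergence shows that the free energies converge to (S8) in $C^2$ near $V=0$. For large $r$, they therefore have nondegenerate local minima $V^{(r)}\to0$. These are robust fixed points.

The same domination shows that the integral of $|\sigma(h_r)-\sigma(h)|$ against $p_{V^{(r)}}$ tends to zero. Approximating $\sigma(h)$ by bounded continuous functions also gives $\sigma(h(\Pi x+V^{(r)}(x)))\to\sigma(h(\Pi x))$ in $L^1(P)$. Choosing first $\varepsilon$ small and then $r$ large proves Theorem 1(iii).

Finally, the marginals of $P_\pm$ on $E$ are nonatomic. For finitely many nonatomic probability measures, integrals of $[0,1]$-valued functions and measures of sets have the same range, which is compact [10]. Every point of $\mathcal N(E)$ is thus attained by some set $\mathcal A$. Since $P_\pm\ll P$, convergence of policies in $L^1(P)$ implies convergence of $(R,S)$. Together with part (ii), this proves Eq. (7).

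### D. Examples

*Independent Gaussian coordinate.* Let $x_j$ be Gaussian with variance $\Lambda<1/\kappa$ and independent of the other coordinates. The choice $V=\sqrt\Lambda\,e_j$, $A=e_je_j^T$ satisfies Eq. (4) by Gaussian integration by parts. It has $D=(1-\kappa\Lambda)e_je_j^T$. This is the mechanism of Ref. [6].

*Independent non-Gaussian coordinates.* Suppose Eq. (4) holds on $\mathbb R^n$, and test it with functions of one coordinate $y=x_j$. This gives

$$\mathbb E[\tau(y)u''(y)]=a\,\mathbb E[yu'(y)],$$

where $a=A_{jj}$ and $\tau(y)=\sum_i\mathbb E[(e_j\cdot V_i)^2\mid y]$. The polynomial $\tau$ is nonnegative and has degree at most two.

If $\tau$ is not constant, then $\tau\ge t(y-y_0)^2$ for some $t>0$ and $y_0$. Take $u=(y-y_0)^p$ with $p$ even. Hölder's inequality gives

$$[(p-1)t-|a|]\,\|y-y_0\|_{L^p}\le|ay_0|.$$

Letting $p\to\infty$ makes $y$ constant, which is excluded. If $\tau$ is a positive constant, polynomial test functions give the Gaussian moments, so $y$ is Gaussian. This is also excluded. Thus $\tau=0$, and $u=y^2$ gives $a=0$.

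All $V_i$ therefore vanish and $\operatorname{tr}D=0$. No erasing diffusion exists, so $E_*=\mathbb R^n$.

*A non-Gaussian law that is erased.* In the plane, put $x^\perp=(-x_2,x_1)$ and consider the generator

$$(x^\perp\cdot\nabla)^2+\partial_1^2+4\partial_2^2-x\cdot\nabla.$$

It sends $|x|^{2p}$ to $-2p|x|^{2p}+O(|x|^{2p-2})$, so it has a stationary law $P$ with all moments finite. Equation (4) holds with fields $x^\perp,e_1,2e_2$ and $A=2I$. In particular, $P$ is centered. For $\kappa<1/4$ we have $D=\operatorname{diag}(1-\kappa,1-4\kappa)\succ0$, so every stable fixed point has $W=0$.

This law is not Gaussian. For a Gaussian of covariance $\Sigma$, the stationary Fokker–Planck equation contains the quartic term $(x^\perp\cdot\Sigma^{-1}x)^2$, which forces $\Sigma\propto I$. The remaining terms would then require $\Sigma=\operatorname{diag}(1,4)$.

## III. Gaussian features with calibration

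In this section we assume (9) and prove Theorem 2 and Eq. (11).

### A. Selection of principal components

We combine the Stein identity used in Refs. [5,6] with a count of unstable translations. A similar count gives dimension reduction in Gaussian partition problems [11,12].

At a fixed point, freeze the multiplier $\xi=\nabla\Psi(m)$ and define

$$g(u)=(\varphi+\xi\cdot\chi)(G(u;\omega)),\qquad H=\mathbb E\,\nabla^2g(Wx+b).$$

Gaussian integration by parts in $z_j$ turns the condition $\nabla_{w_j}\mathcal F=0$ into

$$(\Lambda_jH+\lambda)w_j=0.\tag{S9}$$

Consider a first-layer variation that leaves $m$ unchanged to first order. The term containing $\nabla^2\Psi$ then drops out of the Hessian. The Hessian of $\mathcal F$ in this direction equals that of $\mathbb E\,g(Wx+b)$ plus the decay term. At a stable fixed point this has two consequences.

(a) Variations of $b$ that preserve $m$ to first order form a subspace of codimension at most $c$. On it, $H+\lambda\kappa$ is nonnegative. So $H$ has at most $c$ eigenvalues below $-\lambda\kappa$, counted with multiplicity.

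(b) If $w_i=0$, then $z_i$ is independent of $Wx+b$. Every variation of $w_i$ preserves $m$ to first order, and the Hessian in $w_i$ is $\Lambda_iH+\lambda$. So $H\succeq-\lambda/\Lambda_i$.

For $c=0$, (a) gives $H\succeq-\lambda\kappa$. For $c\ge1$, we claim that $H\succeq-\lambda/\Lambda_c$. If $w_i=0$ for some $i\le c$, this follows from (b). Otherwise, (S9) supplies the $c$ distinct eigenvalues $-\lambda/\Lambda_1,\ldots,-\lambda/\Lambda_c$, all below $-\lambda\kappa$. By (a) there are no others below $-\lambda\kappa$, so the least eigenvalue of $H$ is exactly $-\lambda/\Lambda_c$.

In every case,

$$\Lambda_jH+\lambda\succ0\qquad(j>c).\tag{S10}$$

With (S9), this proves Theorem 2(i). The proof of (S10) used only variations of $b,w_1,\ldots,w_c$.

The free energy is even in each $w_j$. For $j>c$, the matrix $\Lambda_jH+\lambda$ is therefore a decoupled block of the Hessian. When $k=1$, the corresponding block of $J$ is $I-\eta(\Lambda_jH+\lambda)$, which gives Eq. (11).

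### B. Attainability

For Theorem 2(ii), it is enough to construct robust fixed points for the reduced input $(s,z_1,\ldots,z_c)$. Indeed, we can append zero columns for the other $z_j$. By evenness and (S10), the result is a robust fixed point of the full problem. For $c=0$, Theorem 1 now applies.

For $c=1$, write $z=z_1$ and $\Lambda=\Lambda_1$, and work on the $(s,z)$-space.

**Lemma S2.** *Under the assumptions of Theorem 2(ii), every erasing diffusion on the $(s,z)$-space has a nonzero noise field, and all its noise fields are constant multiples of $e_z$.*

*Proof.* Write the matrices in $s$ and $z$ blocks. Test Eq. (4) with functions of $s$ and average over $z$. The result is Eq. (4) for the law of $s$. Its restoring matrix is $A^{ss}$, and its noise fields are $B_i^{ss}s+\beta_i^s$ and the constants $\sqrt\Lambda\,B_i^{sz}$. Since $\kappa\Lambda<1$, its dissipation matrix satisfies $D'\succeq D^{ss}\succeq0$.

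The law of $s$ has no erasing diffusion, so these fields and $D'$ vanish. Thus every $V_i$ points along $e_z$, and $D^{ss}=0$. Positivity of $D$ gives $D^{sz}=0$. With $\alpha=A^{sz}$, this says $A^{zs}=-\alpha^T$.

Next, test with $z\,\alpha\cdot\nabla v(s)$. We obtain

$$\mathbb E[\Lambda\,\alpha^T\nabla^2v\,\alpha-(\alpha\alpha^Ts)\cdot\nabla v]=0.$$

This is a diffusion for $s$ with dissipation matrix $(1-\kappa\Lambda)\alpha\alpha^T\succeq0$. Hence $\alpha=0$.

Finally, test with a product of polynomials $u(s)v(z)$. The contribution of $A^{ss}$ vanishes by the first step. Gaussian integration by parts leaves

$$\mathbb E\Big[\Big(\sum_i|V_i|^2-\Lambda A^{zz}\Big)u(s)v''(z)\Big]=0.$$

The polynomial in parentheses is orthogonal to all polynomials, so it is zero. Each $V_i$ is therefore constant. If all $V_i$ vanished, then $A^{zz}=0$ and $D=0$, contrary to the definition of an erasing diffusion. When $s$ is absent, only this last step is needed. ∎

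Let $\mathcal A$ be the desired answer set in the $(s,z)$-space. After changing it on a set of arbitrarily small probability, we may assume $\mathbb E[z1_{\mathcal A}]\ne0$. Define the linear functional

$$\ell(V)=\frac{d}{dt}P(x+tV(x)\in\mathcal A)\Big|_{t=0}.$$

Then $\ell(e_z)=\mathbb E[z1_{\mathcal A}]/\Lambda\neq0$. By Lemma S2, no erasing diffusion has all its fields in $\ker\ell$. Lemma S1 supplies $(U,\Gamma)$ with $Q=Q_{U,\Gamma}$ positive definite on $\ker\ell$. Consequently, $Q+t\ell^2\succ0$ for some $t>0$.

Repeat the construction (S7), and add the penalty $\frac\mu2(m-m_0)^2$ with $m=\mathbb E\sigma(f_\theta)$. Let $m_0$ be the value of $m$ at $V=0$. The gradient at $V=0$ still vanishes. The Hessian is $\varepsilon Q+\mu\ell_\varepsilon^2$, where $\ell_\varepsilon$ is the derivative of $m$ there.

As $\varepsilon\to0$, we have $\ell_\varepsilon\to\ell$ and $\mu/\varepsilon\to\infty$. The Hessian is therefore positive definite for small $\varepsilon$. The smoothing argument of Sec. II C applies to $m$ as well, because $\sigma$ is bounded. The final paragraph of that section then proves Theorem 2(ii).

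## IV. Multigenerational flow

In this section we prove Theorem 3 and then treat students trained afresh. We do not assume that the lineage converges.

### A. Time spent away from stable fixed points

The perturbation of $\Phi$ in Eq. (10) has size at most $2\nu$. For $\theta_l\in\mathcal K$, Eq. (S2), Taylor's formula and Young's inequality give

$$\mathcal F(\theta_{l+1})\le\mathcal F(\theta_l)-\frac\eta4|\nabla\mathcal F(\theta_l)|^2+C\nu^2.$$

Since $F_1$ is a regular value, $|\nabla\mathcal F|$ is bounded below near that level. For small $\nu$, the lineage therefore never leaves $\mathcal K$. Summation gives the deterministic bound

$$\sum_{l<N}\left(|\nabla\mathcal F(\theta_l)|^2+|\theta_{l+1}-\theta_l|^2\right)\le C(1+N\nu^2).\tag{S11}$$

Let $\theta_*\in\mathcal K$ be a fixed point that is not stable. We use the two-trajectory coupling of Ref. [13], in the norm for which $J$ is self-adjoint. Let $a_+>1$ be the largest eigenvalue of $J$. Choose $a_-\in[1,a_+)$ at least as large as every smaller eigenvalue. Decompose vectors as $v=v_++v_-$, where $v_+$ is in the top eigenspace and $v_-$ is orthogonal to it.

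Suppose $\|J'-J\|_{\rm op}\le(a_+-a_-)/4$ and $|v_+|\ge|v_-|$. Using $|v|\le\sqrt2|v_+|$, we find

$$|(J'v)_+|\ge\bar a|v_+|\ge|(J'v)_-|,\qquad \bar a=\frac{a_++a_-}2>1.\tag{S12}$$

For small $\rho$ and $\nu$, this applies to every average of $D\Phi_l$ along a segment in the ball $\mathcal B$ of radius $\rho$ about $\theta_*$.

Fix $\theta_l$ and all noises after $\zeta_l$. Call a value of $\zeta_l$ *trapped* if $\theta_{l+1},\ldots,\theta_{l+T}\in\mathcal B$. If two trapped values differ along a fixed top eigenvector, iteration of (S12) bounds their distance by $C\bar a^{-T}/\nu$. By Fubini's theorem, the trapped values have probability at most $C\bar a^{-T}/\nu$. This is at most $1/2$ for a suitable $T=O(\ln(1/\nu))$.

Thus, from the half-radius ball $\mathcal B_{1/2}$, the lineage travels a distance $\rho/2$ within $T$ steps with conditional probability at least $1/2$. By Cauchy–Schwarz,

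$$\Pr(\theta_l\in\mathcal B_{1/2})\le CT\sum_{i=l}^{l+T-1}\mathbb E|\theta_{i+1}-\theta_i|^2.$$

For $N\ge T$, summing and using (S11) bounds the expected number of visits by $CT^2(1+N\nu^2)$. For $N<T$, this bound is trivial.

Remove from $\mathcal K$ the open $\delta$-neighborhood of its stable fixed points. The remaining fixed points form a compact set, which is covered by finitely many open half-radius balls. On what is left, $|\nabla\mathcal F|$ is bounded below, so (S11) counts the visits directly. This proves Theorem 3(i).

### B. Contraction of the unprotected features

Write $\theta_>=(w_j)_{j>c}$. The map $\Phi$ commutes with the reflection $\theta_>\to-\theta_>$. It therefore preserves the subspace $\theta_>=0$.

At a stable fixed point, $\theta_>=0$. The matrices $X$, $Y$, $\nabla^2\mathcal F$ and $J$ all commute with the reflection. By (S3) and (S10), the block $J_>$ has its spectrum in $(0,1)$.

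The stable fixed points in $\mathcal K$ form a compact set, and the norms defined by $Y^{-1}$ are uniformly equivalent. Hence there is an integer $p$ with $\|J_>^p\|_{\rm op}\le1/4$ at all of them. By continuity, $\|\partial_{\theta_>}(\Phi^p)_>\|_{\rm op}\le1/2$ on a $\delta$-neighborhood of this set.

Shrinking $\theta_>$ to zero does not leave that neighborhood. Integration along this segment gives $|(\Phi^p\theta)_>|\le|\theta_>|/2$. Whenever $\theta_l$ lies in the neighborhood, it follows that

$$|(\theta_{l+p})_>|\le\tfrac12|(\theta_l)_>|+C\nu.\tag{S13}$$

Set $r=\lceil\log_2(1/\nu)\rceil$. If $\theta_{l-p},\theta_{l-2p},\ldots,\theta_{l-rp}$ all lie in the neighborhood, (S13) gives $|(\theta_l)_>|\le C\nu$. The number of exceptional generations is at most $rp$ plus $r$ times the number of visits outside the neighborhood. The estimate of Sec. IV A now proves Theorem 3(ii).

On $\mathcal K'$, the functions $R$ and $S$ are Lipschitz and bounded away from $0$ and $1$. In a nonexceptional generation, setting $\theta_>$ to zero therefore changes $K$ by $O(\nu)$. This gives the claim for the example in the main text.

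### C. Students trained afresh

Fix $M$ independent queries $x_1,\ldots,x_M$ with law $P$. In each generation, the teacher $\theta'$ draws independent responses $y_i\in\{0,1\}$ with means $\sigma(\gamma f_{\theta'}(x_i))$. The student has no access to the teacher's weights. It is drawn from the density proportional to

$$\exp\Big\{-\gamma\sum_{i=1}^M\big[\psi(f_\theta(x_i))-y_if_\theta(x_i)\big]-\gamma M\Omega(\theta)\Big\}.\tag{S14}$$

Regarded as a joint law of $(\theta,y)$, Eq. (S14) has these two operations as its conditional laws. The lineage is thus a Gibbs sampler, as in Bayesian iterated learning [14]. The responses form a finite Markov chain with positive transition probabilities. Hence the law of $\theta_l$ converges in total variation to the marginal

$$\pi_M(d\theta)\propto e^{-\gamma M\mathcal F_M(\theta)}d\theta,\qquad \mathcal F_M=\frac1M\sum_i\varphi(f_\theta(x_i))+\Omega(\theta).$$

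The function $\varphi$ is bounded and continuous, so $\mathcal F_M\to\mathcal F$ uniformly on compact sets, almost surely. Also, $\mathcal F_M$ is bounded below by the quadratic decay term. Laplace's principle now gives, for every $\delta>0$ and almost every sequence of queries,

$$\lim_{M\to\infty}\lim_{l\to\infty}\Pr\big[\operatorname{dist}(\theta_l,\operatorname{argmin}\mathcal F)>\delta\big]=0.$$

Global minimizers of $\mathcal F$ are stable fixed points. The conclusions of Theorems 1(ii) and 2(i) about stable fixed points therefore hold in this limit as well.
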